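# Sharpness-Aware Minimization: Optimal Accuracy for Every Normalization and Gradient Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-Aware Minimization (SAM) is derived from a min-max objective, but it spends only two gradient evaluations on each mini-batch. We determine how accurately any algorithm can minimize this objective with $q$ evaluations per mini-batch. The answer is one formula, valid for a class of normalization rules that contains SAM, unnormalized SAM and Unified SAM. It is attained by SAM with $q-1$ ascent steps, at constant radius, on non-convex problems and under arbitrary sampling. No randomized algorithm does better by more than constants, even with unlimited memory and strongly convex losses. For the perturbation $\rho g/\|g\|^\beta$, exactly $\lceil 1/\beta\rceil$ evaluations per mini-batch are necessary and sufficient for an accuracy independent of the gradient variance. Two gradients therefore call for at least half normalization. We also show that a random number of evaluations, with mean two, attains the optimal accuracy of algorithms with no cap per mini-batch.

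## 1 Introduction

Training a model on $n$ examples with smooth losses $f_i$ is usually posed as

$$\min_{x\in\mathbb R^d}\Big[f(x)=\frac1n\sum_{i=1}^nf_i(x)\Big].\tag{1}$$

To favor flat solutions, Foret et al. (2021) replace the loss $f_S$ of a mini-batch $S$ by its maximum over a ball. The objective becomes $\mathbb E_S\max_{\|e\|\le\rho}f_S(x+e)$. Their method, SAM, estimates the maximizer from one gradient and descends with a second. USAM (Andriushchenko and Flammarion, 2022) does not normalize the first gradient. Unified SAM (Oikonomou and Loizou, 2025) interpolates between the two:

$$x^{t+1}=x^t-\gamma\nabla f_S\Big(x^t+\rho\Big(1-\lambda+\frac{\lambda}{\|g\|}\Big)g\Big),\qquad g=\nabla f_S(x^t),\quad\lambda\in[0,1].$$

Oikonomou and Loizou (2025) analyze this update under arbitrary sampling and without bounded variance. They ask what normalization contributes, which $\lambda$ is best, and how the method bears on the sharpness-aware loss.

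Their guarantees concern $f$, as do those of Si and Yun (2023) and Dai et al. (2023). Such guarantees count the ascent step as an error, and SGD satisfies them too. Wen et al. (2023) do identify a benefit of the ascent step, in a small-radius limit near a manifold of minimizers. We study the min-max objective itself at a fixed radius, and ask how well it can be minimized at SAM's cost.

**Main Contributions.**

◇ **Convergence for the sharpness-aware objective.** Let $\psi(s)$ be the perturbation length when the mini-batch gradient has norm $s$. Let the mini-batch losses be $L$-smooth, with gradient variance at most $\sigma^2\le\infty$. We show that SAM with $q$ evaluations per mini-batch reaches a stationarity level governed by

$$\kappa_q(L)=\sup_{0<s\le\sigma}\ s\,\min\Big\{1,\frac{L\psi(s)}{s}\Big\}^q.\tag{2}$$

◇ **A matching lower bound for all algorithms.** Our main result is that no algorithm with this budget per mini-batch improves on (2), up to absolute constants in front of $\kappa_q$ and $L$. The bound does not decrease with the number of mini-batches. It holds for strongly convex losses with condition number five.

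◇ **The role of normalization.** A variance-independent accuracy is possible with $q$ evaluations if and only if $\psi(s)=O(s^{1-1/q})$. This fails for Unified SAM for every $\lambda<1$ and every finite $q$. The rule $\psi(s)=\rho\sqrt s$ reaches accuracy $L^2\rho^2$ with two evaluations, whatever the variance.

◇ **Random budgets.** A randomized variant with SAM's average cost removes the dependence on the variance for every rule. Its accuracy is optimal among all algorithms.

| Objective | $\psi(s)$ | $q$ evaluations per mini-batch | No cap |
|---|---|---|---|
| SAM | $\rho$ | $L\rho$ | $L\rho$ |
| USAM | $\rho s$ | $\sigma(L\rho)^q$ | $0$ |
| Unified SAM | $\rho(\lambda+(1-\lambda)s)$ | $\lambda L\rho+\sigma((1-\lambda)L\rho)^q$ | $\lambda L\rho$ |
| Power rule, $0<\beta<1/q$ | $\rho s^{1-\beta}$ | $(L\rho)^q\sigma^{1-q\beta}$ | $(L\rho)^{1/\beta}$ |
| Power rule, $1/q\le\beta\le1$ | $\rho s^{1-\beta}$ | $(L\rho)^{1/\beta}$ | $(L\rho)^{1/\beta}$ |

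*Table 1: The best achievable stationarity for the sharpness-aware objective. Each entry is both an upper and a lower bound, up to constants depending only on $q$ and $\beta$.*

## 2 Normalization Rules with Arbitrary Sampling

We use the sampling model of Gower et al. (2019). A random vector $v\in\mathbb R^n$ with finite support and $\mathbb Ev_i=1$ defines the sampled loss $f_v=\frac1n\sum_iv_if_i$. This covers single-element sampling with any positive probabilities, and mini-batches of any size.

**Definition 2.1.** A *normalization rule* is a nondecreasing function $\psi:(0,\infty)\to(0,\infty)$ such that $\theta(s)=\psi(s)/s$ is nonincreasing. Its perturbation map is $P(g)=\theta(\|g\|)g$, with $P(0)=0$. We write $\theta(\infty)=\lim_{s\to\infty}\theta(s)$.

**The objective.** Let $h(g)=\int_0^{\|g\|}\psi(s)\,ds$, and let $h^*$ be its convex conjugate. Since $P(g)\in\partial h(g)$, the vector $P(g)$ maximizes $\langle g,e\rangle-h^*(e)$. The ascent step thus solves the linearization of the inner problem in

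$$\Phi(x)=\mathbb E\max_{e\in\mathbb R^d}\big\{f_v(x+e)-h^*(e)\big\}.\tag{3}$$

For SAM, $h^*$ is the indicator of the ball of radius $\rho$, and (3) is the objective in Section 1. For Unified SAM with $\lambda<1$,
$$h^*(e)=\frac{(\|e\|-\lambda\rho)_+^2}{2(1-\lambda)\rho}.$$
For *half normalization*, $\psi(s)=\rho\sqrt s$, we have $h^*(e)=\|e\|^3/(3\rho^2)$.

The function $\Phi$ need not be differentiable. We work with its subdifferential (Clarke, 1975),

$$\partial\Phi(x)=\Big\{\mathbb EG_v:\ G_v\in\operatorname{conv}\{\nabla f_v(x+e):e\text{ is a maximizer in (3)}\}\Big\}.$$

This formula can be taken as the definition.

**The methods.** For a positive integer $q$, draw a fresh $v$ at each iteration and set

$$g_0=0,\qquad g_j=\nabla f_v\big(x^t+P(g_{j-1})\big),\qquad x^{t+1}=x^t-\gamma g_q.\tag{$q$-SAM}$$

This costs $q$ gradient evaluations. The case $q=1$ is SGD, and $q=2$ is the usual SAM update with rule $\psi$.

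The randomized method uses the clipped rule $\tilde\psi(s)=\min\{\psi(s),s/(4L)\}$, a device that also appears in Adly and Le (2026). Let $\tilde g_j$ be the sequence above for $\tilde\psi$. Draw an independent $J$ with $\mathbb P(J\ge j)=2^{1-j}$ for $j\ge1$, and set

$$x^{t+1}=x^t-\gamma\sum_{j=1}^J2^{j-1}(\tilde g_j-\tilde g_{j-1}).\tag{$\infty$-SAM}$$

Its expected cost is $\mathbb EJ=2$. Randomized truncation is a known way to remove bias (Rhee and Glynn, 2015; Asi et al., 2021).

## 3 Convergence Analysis

### 3.1 Main Assumption

**Assumption 3.1.** Every $f_v$ is $L$-smooth and $f^{\inf}=\inf f>-\infty$. For some $A,B,C\ge0$, some $\sigma\in(0,\infty]$ and all $x$,

$$\mathbb E\|\nabla f_v(x)\|^2\le2A[f(x)-f^{\inf}]+B\|\nabla f(x)\|^2+C,\tag{ER}$$

$$\mathbb E\|\nabla f_v(x)-\nabla f(x)\|^2\le\sigma^2.$$

The rule satisfies $8L\theta(\sigma)\le1$.

Condition (ER) is the noise condition of Khaled and Richtárik (2023) and Oikonomou and Loizou (2025). Taking $\sigma=\infty$ removes the variance bound. In that case the last requirement is automatic for power rules with $\beta>0$, and reads $(1-\lambda)\rho\le1/(8L)$ for Unified SAM. Lemma A.2 shows that the maxima in (3) are attained.

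The supremum in (2) is over finite $s$. We extend it to $q=\infty$ by
$$\kappa_\infty(L)=\sup\{s\le\sigma:L\theta(s)\ge1\},\qquad\sup\emptyset=0.$$
Thus $\kappa_\infty\le\kappa_q$. In this section $q\in\mathbb N\cup\{\infty\}$, $\kappa=\kappa_q(4L)$ and $\bar A=A+BL$.

### 3.2 PL functions

Let $\Phi^*=\inf\Phi$. We call $\Phi$ a $\mu$-PL function if $\operatorname{dist}(0,\partial\Phi(x))^2\ge2\mu[\Phi(x)-\Phi^*]$ for all $x$. This holds, for example, when every $f_v$ is $\mu$-strongly convex.

**Theorem 3.2.** *Let Assumption 3.1 hold and let $\Phi$ be $\mu$-PL with $\mu\le L$. Put $C^*=C+2\bar A(\Phi^*-f^{\inf})$. If $\gamma\le\min\{1/L,\ \mu/(64L\bar A)\}$, then $q$-SAM satisfies*

$$\mathbb E[\Phi(x^t)-\Phi^*]\le\Big(1-\frac{\gamma\mu}4\Big)^t[\Phi(x^0)-\Phi^*]+\frac{32LC^*\gamma}{\mu}+\frac{17\kappa^2}{\mu}.$$

The second term vanishes with the step size. Section 4 shows that a term of the form of the third is unavoidable.

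### 3.3 General non-convex functions

**Theorem 3.3.** *Let Assumption 3.1 hold and put $\delta_0=\Phi(x^0)-f^{\inf}$. If $\gamma\le1/L$ and $16L\bar A\gamma^2T\le1$, then $q$-SAM satisfies*

$$\frac1T\sum_{t<T}\mathbb E\max_{G\in\partial\Phi(x^t)}\|G\|^2\le\frac{12\delta_0}{\gamma T}+96LC\gamma+37\kappa^2.$$

With a suitable $\gamma$, the right side is at most $\varepsilon^2+37\kappa^2$ after
$$T=O\Big(\frac{L\delta_0}{\varepsilon^2}\max\Big\{1,\frac{\bar A\delta_0}{\varepsilon^2},\frac C{\varepsilon^2}\Big\}\Big)$$
iterations. Oikonomou and Loizou (2025) obtain the same order in $\varepsilon$ for $\nabla f$, with $\rho\le T^{-1/2}$. Here the radius stays fixed.

The proof treats the method as biased SGD on a smooth penalized maximum, as Sinha et al. (2018) do for adversarial training. Ostrovskii et al. (2021) study Taylor surrogates for min-max problems with a small inner domain. What is specific to our analysis is the bias bound (2), which turns out to be optimal.

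### 3.4 Importance Sampling

Suppose that $f_i$ is $L_i$-smooth and is drawn with probability $p_i$. Then $L=\max_iL_i/(np_i)$. The probabilities $p_i\propto L_i$ proposed for SAM by Oikonomou and Loizou (2025) reduce this to $\bar L=\frac1n\sum_iL_i$. For half normalization they give $\kappa_2(4L)\le16\bar L^2\rho^2$. Except under full normalization, $\Phi$ itself generally depends on the probabilities.

## 4 Lower Bounds

**Definition 4.1.** A *$(q,N)$-algorithm* accesses independent sampled losses $f_v$ only through an oracle that returns a value and a gradient at any requested point. It makes at most $q$ calls to each sample and at most $N$ calls in total, and then outputs a point $\hat x$. It may be adaptive and randomized, may interleave samples, and has unlimited memory.

Multi-query oracles of this kind are studied by Arjevani et al. (2023). The case $q=1$ includes SGD with momentum and Adam. The case $q=2$ includes Unified SAM, VaSSO (Li and Giannakis, 2023) and GSAM (Zhuang et al., 2022), with any schedules for their parameters.

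**Theorem 4.2.** *There is an absolute constant $c\in(0,1)$ with the following property. Let $8L\theta(\sigma)\le1$, $q\in\mathbb N\cup\{\infty\}$ and $0<\varepsilon<c\,\kappa_q(cL)$. Then there are $\mu\in(0,L/5]$ and $M<\infty$ such that, for every $N\ge2$, there are two problems (1) in dimension $O(\log N)$, with uniform single-element sampling, for which:*

1. *Every $f_i$ is $\mu$-strongly convex and $5\mu$-smooth. Assumption 3.1 holds with $A,B,C\le M$, and $\Phi(0)-f^{\inf}\le M$.*
2. *For every $(q,N)$-algorithm, on one of the two problems, with probability at least $1/3$,*
$$\operatorname{dist}(0,\partial\Phi(\hat x))\ge\varepsilon\qquad\text{and}\qquad\Phi(\hat x)-\Phi^*\ge\frac{\varepsilon^2}{2\mu}.$$

Only the dimension and the number of components depend on $N$. The constant in $O(\log N)$ depends on the other parameters.

In the main construction, each sampled loss contains a chain of $q$ hidden directions at geometrically decreasing scales. The inner maximizer in (3) passes through the whole chain, and the last link decides where $\Phi$ is minimized. Each oracle call reveals one direction, so the algorithm learns the last direction just as its calls to that sample run out.

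Hidden directions are a classical tool (Nemirovski and Yudin, 1983; Carmon et al., 2020). Here they are drawn anew for each sample. Progress cannot accumulate, so the result is a limit on accuracy rather than on speed.

To combine the bounds, let $\mathcal P_M$ be the set of problems, in any dimension and with any sampling, that satisfy Assumption 3.1 with $A,B,C,\Phi(0)-f^{\inf}\le M$. Define the optimal accuracy

$$\mathcal E_q=\sup_M\ \lim_{N\to\infty}\ \inf_{(q,N)\text{-algorithms}}\ \sup_{\mathcal P_M}\ \mathbb E\operatorname{dist}(0,\partial\Phi(\hat x)).$$

**Corollary 4.3.** *For every rule with $8L\theta(\sigma)\le1$ and every $q\in\mathbb N\cup\{\infty\}$,*

$$\frac c3\,\kappa_q(cL)\le\mathcal E_q\le7\,\kappa_q(4L).$$

*In particular, Table 1 holds. If $\sigma=\infty$ and $q<\infty$, then $\mathcal E_q<\infty$ if and only if $\psi(s)=O(s^{1-1/q})$ as $s\to\infty$.*

**Full normalization.** The optimal accuracy is of order $L\rho$ for every $q$. In the worst case, no algorithm improves on SGD for SAM's own objective.

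**Unified SAM.** With two gradients the optimal accuracy is of order $\lambda L\rho+\sigma(1-\lambda)^2L^2\rho^2$, and Unified SAM attains it. Every $\lambda\in(0,1)$ inherits both the first-order error of SAM and the variance dependence of USAM.

**Half normalization.** This rule has neither defect. Its optimal accuracy is of order $L\rho\sqrt\sigma$ with one gradient and $L^2\rho^2$ with two or more. A single ascent step thus separates SAM from every one-gradient method, and further steps gain only a constant.

The closest earlier limitations concern particular updates and the loss $f$. Si and Yun (2023) show that constant-radius SAM can stall. Adly and Le (2026) find the level $(L\rho)^{1/\beta}$ for $\nabla f$ under deterministic power rules. Oikonomou and Loizou (2026) restrict normalization rules under generalized smoothness, also deterministically. We know of no earlier algorithm-independent bound that relates normalization to the number of gradients per mini-batch.

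## 5 Conclusion

The quantity (2) describes what can be achieved for a sharpness-aware objective with a given number of gradients per mini-batch, and SAM achieves it. With a fixed budget of $q$ gradients, the normalization exponent $1/q$ is the threshold for dispensing with bounded variance. A random budget removes this threshold.

These are worst-case statements about optimization accuracy. We make no claim about generalization or about optimality of the iteration count. The hard problems have more components than the algorithm has calls, and their third derivatives are not uniformly bounded. The optimal accuracy for small finite sums and for losses with Lipschitz Hessians remains open.

# Supplementary Material

Appendix A compares $\Phi$ with a smooth surrogate and bounds the bias of the methods. Appendix B proves the results of Sections 3 and 4.

## A Technical Preliminaries

### A.1 Basic Definitions

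Assumption 3.1 is in force. A tilde marks the objects $\tilde\theta,\tilde P,\tilde h,\tilde\Phi$ built from the clipped rule $\tilde\psi$, which is itself a normalization rule.

We have $\partial h(G)=\{P(G)\}$ for $G\ne0$, and $\partial h(0)$ is the ball of radius $\psi(0+)$. If $e$ is a maximizer in (3), first-order optimality gives $\nabla f_v(x+e)\in\partial h^*(e)$. Equivalently,

$$e\in\partial h(G),\qquad G=\nabla f_v(x+e).\tag{4}$$

Put $b=\kappa_\infty(4L)\le\kappa$. Since $8L\theta(\sigma)\le1$, the number $b$ is finite and $\psi(s)=\tilde\psi(s)$ for all $s>b$. Letting $s\downarrow b$ shows that $\psi(0+)$ and all values of $\psi$ on $(0,b]$ are at most $b/(4L)$. Hence, for all $G$ and all $e\in\partial h(G)$,

$$\|e-\tilde P(G)\|\le\frac b{4L},\qquad0\le h-\tilde h\le\frac{b^2}{4L}.\tag{5}$$

### A.2 Basic Lemmas

**Lemma A.1.** *For any rule and any nonzero $g,g'$,*
$$\|P(g)-P(g')\|\le\theta(\min\{\|g\|,\|g'\|\})\,\|g-g'\|.$$
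*In particular, $\tilde P$ is $1/(4L)$-Lipschitz.*

*Proof.* Let $s=\|g\|\le s'=\|g'\|$, and let $\alpha$ be the angle between the vectors. We have $0\le\psi(s')-\psi(s)\le\theta(s)(s'-s)$ and $\psi(s)\psi(s')\le\theta(s)^2ss'$. Therefore

$$(\psi(s')-\psi(s))^2+2\psi(s)\psi(s')(1-\cos\alpha)\le\theta(s)^2\big[(s'-s)^2+2ss'(1-\cos\alpha)\big].$$

This is the square of the claim. For $\tilde P$, the case of a zero vector is immediate. ∎

**Lemma A.2.** *The maxima defining $\Phi$ and $\tilde\Phi$ are attained. The function $\tilde\Phi$ is $2L$-smooth, and*

$$f\le\tilde\Phi\le\Phi\le\tilde\Phi+\frac{b^2}{4L},\qquad\|G-\nabla\tilde\Phi(x)\|\le\frac b3\quad\text{for all }G\in\partial\Phi(x).$$

*Moreover $\nabla\tilde\Phi(x)=\mathbb E\tilde G_v(x)$, where $\tilde G_v(x)$ is the unique fixed point of the $\frac14$-contraction $\mathcal T(G)=\nabla f_v(x+\tilde P(G))$.*

*Proof.* From $\tilde h(g)\le\|g\|^2/(8L)$ and (5), we get
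$$\tilde h^*(e)\ge2L\|e\|^2,\qquad\tilde h^*-\frac{b^2}{4L}\le h^*\le\tilde h^*.$$
Both inner objectives are therefore upper semicontinuous and tend to $-\infty$, so their maxima are attained. Together with $\tilde h^*(0)=0$, these inequalities give the bounds on function values.

Lemma A.1 shows that $\mathcal T$ is a $\frac14$-contraction. By (4), the gradient at any maximizer of the clipped problem is its fixed point $\tilde G_v(x)$. Also
$$\|\tilde G_v(x)-\tilde G_v(y)\|\le L\|x-y\|+\tfrac14\|\tilde G_v(x)-\tilde G_v(y)\|,$$
so $\tilde G_v$ is $2L$-Lipschitz. Using the maximizers at $x$ as candidates at $y$ gives
$$\tilde\Phi(y)\ge\tilde\Phi(x)+\langle\mathbb E\tilde G_v(x),y-x\rangle-\tfrac L2\|y-x\|^2.$$
Exchanging $x$ and $y$, and using continuity of $\tilde G_v$, shows that $\nabla\tilde\Phi=\mathbb E\tilde G_v$.

Finally, let $G$ be the gradient at a maximizer of the unclipped problem. By (4) and (5), $\|G-\mathcal T(G)\|\le b/4$. The contraction property gives $\|G-\tilde G_v\|\le b/3$. Take convex combinations and expectations. ∎

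**Lemma A.3.** *Let $\hat g$ be the update direction of $q$-SAM at $x$, where $q\in\mathbb N\cup\{\infty\}$. Then*

$$\|\hat g\|\le2\|\nabla f_v(x)\|+\frac\kappa3,\qquad\|\mathbb E\hat g-\nabla\tilde\Phi(x)\|\le\frac{4\kappa}3+\frac13\|\nabla\tilde\Phi(x)\|.$$

*Proof.* Write $g=\nabla f_v(x)$. We have $\tilde g_j=\mathcal T^j(0)$, so $\|\tilde g_j-\tilde g_{j-1}\|\le4^{1-j}\|g\|$.

For $q=\infty$, this gives $\|\hat g\|\le2\|g\|$. The expectation over $J$ telescopes to $\tilde G_v$, so there is no bias.

Let $q$ be finite. By (5),
$$\|g_j-\tilde g_j\|\le\tfrac b4+\tfrac14\|g_{j-1}-\tilde g_{j-1}\|,$$
so $\|g_q-\tilde g_q\|\le b/3$. Since $\|\tilde g_q\|\le\frac43\|g\|$, the first claim follows.

Put $s=\|\tilde G_v\|$ and $\omega(s)=s\min\{1,4L\theta(s)\}^q$, with $\omega(0)=0$. If $s=0$, every $\tilde g_j$ vanishes. Otherwise,
$$\|g-\tilde G_v\|\le L\tilde\theta(s)s\le s/4,$$
and $\|\tilde g_j\|\ge3s/4$ for all $j\ge1$. By Lemma A.1, each later step multiplies the error by at most $L\tilde\theta(3s/4)\le\frac43L\tilde\theta(s)$. Thus $\|\tilde g_q-\tilde G_v\|\le3^{-q}\omega(s)$, and

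$$\|\mathbb E\hat g-\nabla\tilde\Phi\|\le\tfrac13\big(\kappa+\mathbb E\omega(s)\big).\tag{6}$$

If $\sigma=\infty$, then $\omega\le\kappa$ and we are done. Otherwise, put $\alpha=\omega(\sigma)/\sigma\le\min\{\frac12,\kappa/\sigma\}$. Since $\omega(s)/s$ is nonincreasing, $\omega(s)\le\kappa+\alpha s$ for all $s$. The triangle inequality gives

$$\begin{aligned}\mathbb Es&\le\mathbb E\|\tilde G_v-g\|+\mathbb E\|g-\nabla f\|+\|\nabla f-\nabla\tilde\Phi\|+\|\nabla\tilde\Phi\|\\&\le\tfrac12\mathbb Es+\sigma+\|\nabla\tilde\Phi\|.\end{aligned}$$

Hence $\mathbb E\omega(s)\le3\kappa+\|\nabla\tilde\Phi\|$. Substitute this in (6). ∎

**Lemma A.4.** *If $\gamma\le1/L$, then*

$$\mathbb E[\tilde\Phi(x^{t+1})\mid x^t]\le\tilde\Phi(x^t)-\frac\gamma2\|\nabla\tilde\Phi(x^t)\|^2+3\gamma\kappa^2+8L\gamma^2\big(2\bar A[f(x^t)-f^{\inf}]+C\big).$$

*Proof.* Lemma A.3 and Young's inequality give

$$\langle\nabla\tilde\Phi,\mathbb E\hat g\rangle\ge\tfrac23\|\nabla\tilde\Phi\|^2-\tfrac43\kappa\|\nabla\tilde\Phi\|\ge\tfrac12\|\nabla\tilde\Phi\|^2-\tfrac83\kappa^2.$$

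Since $f$ is $L$-smooth, $\|\nabla f\|^2\le2L(f-f^{\inf})$. So (ER) and Lemma A.3 give
$$\mathbb E\|\hat g\|^2\le8\big(2\bar A[f-f^{\inf}]+C\big)+\tfrac29\kappa^2.$$
Insert both bounds in the expectation of $\tilde\Phi(x-\gamma\hat g)\le\tilde\Phi(x)-\gamma\langle\nabla\tilde\Phi,\hat g\rangle+L\gamma^2\|\hat g\|^2$. ∎

## B Proofs of the Main Results

### B.1 Proof of Theorem 3.2

Lemma A.2 and the PL inequality give $\|\nabla\tilde\Phi\|^2\ge\mu(\Phi-\Phi^*)-\kappa^2/9$. Also $f-f^{\inf}\le(\Phi-\Phi^*)+(\Phi^*-f^{\inf})$.

Put $\Delta_t=\mathbb E\tilde\Phi(x^t)-\Phi^*$. Lemma A.4 and the step-size condition yield

$$\begin{aligned}\Delta_{t+1}&\le\Delta_t-\tfrac{\gamma\mu}4\mathbb E[\Phi(x^t)-\Phi^*]+4\gamma\kappa^2+8LC^*\gamma^2\\&\le\big(1-\tfrac{\gamma\mu}4\big)\Delta_t+4\gamma\kappa^2+8LC^*\gamma^2.\end{aligned}$$

Iterate, and use $\tilde\Phi\le\Phi\le\tilde\Phi+\kappa^2/\mu$. ∎

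### B.2 Proof of Theorem 3.3

Put $\Delta_t=\mathbb E\tilde\Phi(x^t)-f^{\inf}\ge0$ and $\alpha=1+16L\bar A\gamma^2$. Then $\Delta_0\le\delta_0$ and $\alpha^T\le3$. By Lemma A.4,

$$\Delta_{t+1}+\tfrac\gamma2\mathbb E\|\nabla\tilde\Phi(x^t)\|^2\le\alpha\Delta_t+3\gamma\kappa^2+8LC\gamma^2.$$

Following Khaled and Richtárik (2023), multiply by $\alpha^{-t-1}\in[\frac13,1]$ and sum over $t<T$. This gives

$$\frac1T\sum_{t<T}\mathbb E\|\nabla\tilde\Phi(x^t)\|^2\le\frac{6\delta_0}{\gamma T}+48LC\gamma+18\kappa^2.$$

By Lemma A.2, every $G\in\partial\Phi(x)$ satisfies $\|G\|^2\le2\|\nabla\tilde\Phi(x)\|^2+\frac29\kappa^2$. ∎

### B.3 Proof of Theorem 4.2

Step 2 fixes an absolute constant $\nu\in(0,\frac19]$. We take $c=\nu/96$.

**Step 1: choice of scale.** Choose a finite $s_1\le\sigma$ with

$$c\,s_1\min\{1,cL\theta(s_1)\}^q>\varepsilon.\tag{7}$$

For $q=\infty$, this means $cs_1>\varepsilon$ and $cL\theta(s_1)\ge1$. Put $s_0=s_1/2$. There are two cases.

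- *Case I:* $L\theta(s_0)<2$. Then $q$ is finite. Set $\Lambda=L/16$.
- *Case II:* $L\theta(s_0)\ge2$. Set $\Lambda=1/\theta(s_0)$.

In both cases $\Lambda\le L/2$.

Dividing the losses by $\Lambda$ and replacing $\psi$ by $\psi(\Lambda\,\cdot)$ divides $h^*$ and $\Phi$ by $\Lambda$. Steps 2–4 use these rescaled losses and this rescaled rule. Put $s=s_0/\Lambda$. After rescaling, $\theta_0:=\theta(s)$ is at most $\frac18$ in Case I and equals $1$ in Case II.

**Step 2: the two problems.** Fix smooth functions $\Gamma$ and $\chi$ on $\mathbb R$, with bounded second derivatives, such that:

- $\Gamma=0$ on $(-\infty,\frac12]$, $\Gamma=1$ on $[1,\infty)$, and $0\le\Gamma'\le3$;
- $\chi(y)=y$ on $[-1,1]$, $|\chi|\le2$, and $0\le\chi'\le1$.

We define an integer $m$, a length $r$ and a bounded function $V(w,a)$ on $\mathbb R\times\mathbb R^m$.

In Case I, put $m=q$, $\eta=\nu\theta_0/6\le\frac1{48}$, $r_j=\eta^js/\nu$ and $r=r_q$. With the conventions $a_0=r_0$ and $a_{q+1}=w$, let

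$$V(w,a)=\sum_{j=0}^qr_j^2\,\Gamma(a_j/r_j)\,\chi(a_{j+1}/r_j).\tag{8}$$

For $1\le j\le q$, the derivative with respect to $a_j$ satisfies

$$\big|\partial_jV-r_{j-1}\Gamma(a_{j-1}/r_{j-1})\chi'(a_j/r_{j-1})\big|\le6r_j.\tag{9}$$

Also $|\partial_wV|\le r_q$. Hence $\|\nabla V\|\le r_0+7\sum_{j\ge1}r_j\le\frac32r_0$.

In Case II, put $m=1$, $r=s$ and

$$V(w,a)=r^2\,\Gamma(a_1/r)\,\big(2+\chi(w/r)\big).$$

Here $\|\nabla V\|\le13s$.

In both cases $\nabla^2V$ is tridiagonal in the order $a_1,\dots,a_m,w$, and its entries are bounded by an absolute constant. Fix $\nu\le\frac19$ so that $\nu\|\nabla^2V\|\le\frac18$ and $\nu|\chi''|\le\frac12$. Then also $\nu\|\nabla V\|\le\frac32s$.

Write $x=(w,z)\in\mathbb R\times(\mathbb R^k)^m$, where $k$ is chosen in Step 4. Let $u_j$ be supported on the $j$-th block of $z$, with entries $\pm k^{-1/2}$ there. The components are indexed by the $n=2^{mk}$ tuples $U=(u_1,\dots,u_m)$. Under uniform sampling the $u_j$ are independent and orthonormal.

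Let $\zeta(z)=1-\Gamma(\|z\|/(2R))$, which equals $1$ for $\|z\|\le R$ and $0$ for $\|z\|\ge2R$. Define

$$f_U^+(w,z)=\frac{w^2}4+\frac{\|z\|^2}2+\nu\,\zeta(z)\,V\big(w,\langle u_1,z\rangle,\dots,\langle u_m,z\rangle\big),\tag{10}$$

and $f_U^-(w,z)=f_U^+(-w,z)$.

We have $\|\nabla\zeta\|=O(1/R)$ and $\|\nabla^2\zeta\|=O(1/R^2)$, uniformly in $k$. So we can choose $R>s$, independent of $k$, such that the last term of (10) has gradient norm at most $2s$ and Hessian norm at most $\frac14$.

Each $f_U^\pm$ is then $\frac14$-strongly convex and $\frac54$-smooth. The gradient variance is at most $4s^2$, so (ER) holds with $A=0$, $B=1$ and $C=4s^2$.

Fenchel's inequality gives

$$\tfrac12\|e\|^2-h^*(e)\le h(e)-\tfrac12\|e\|^2=\int_0^{\|e\|}(\psi(y)-y)\,dy.\tag{11}$$

The integrand is nonpositive for $y\ge s$. Therefore $\Phi^\pm(0)-f^{\inf}\le s\psi(s)+2\nu\sup|V|$, which does not depend on $k$.

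**Step 3: the minimizer of $\Phi^\pm$ is $x_\pm=(\mp2\nu r,0)$.** By symmetry it suffices to treat the plus sign. We claim that, for each $U$, the inner problem at $x_+$ has a maximizer $e=(e_w,e_z)$ whose gradient $G=\nabla f_U^+(x_++e)$ satisfies $G_w=0$. Write $w'=-2\nu r+e_w$ and $a_j=\langle u_j,e_z\rangle$.

*Case I.* Take any maximizer. By (4), $\|e\|\le\theta_0\max\{s,\|G\|\}$. By (10), $\|G\|\le\nu r+\|e\|+2s$. Since $\nu r\le s/48$ and $\theta_0\le\frac18$, it follows that
$$\|G\|\le3s,\qquad\|e\|\le\tfrac38s.$$
In particular $\zeta=1$ near $e_z$, and $|a_1|\le r_0$. By (9),

$$\langle u_1,G_z\rangle=a_1+\nu\partial_1V\ge-\tfrac38s+s-6\eta s\ge\tfrac12s.$$

Thus $s/2\le\|G\|\le3s$. Now (4) gives $e=\vartheta G$, where $\vartheta=\theta(\|G\|)\in[\theta_0/3,\,2\theta_0]$. The component of this identity along $u_j$ reads

$$a_j=\frac{\nu\vartheta}{1-\vartheta}\,\partial_jV,\qquad\text{where}\quad2\eta\le\frac{\nu\vartheta}{1-\vartheta}\le\frac13.\tag{12}$$

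By (9), $|\partial_jV|\le2r_{j-1}$. So $|a_j|\le r_{j-1}$ and $\chi'(a_j/r_{j-1})=1$.

If $a_{j-1}\ge r_{j-1}$, then (9) gives $\partial_jV\ge r_{j-1}/2$, and (12) gives $a_j\ge\eta r_{j-1}=r_j$. Starting from $a_0=r_0$, induction yields $a_q\ge r$. Hence $\Gamma(a_q/r)=1$ and
$$G_w=\tfrac12w'+\nu r\chi'(w'/r).$$
Substituting $w'=-2\nu r+\vartheta G_w$, we get

$$(1-\vartheta/2)\,G_w=\nu r\big(\chi'(w'/r)-1\big).$$

So $|G_w|\le2\nu r$ and $|w'|\le3\nu r\le r$. Then $\chi'(w'/r)=1$, and $G_w=0$.

*Case II.* Since $0\le\zeta\Gamma\le1$ and $2+\chi\ge0$,

$$f_U^+(x_++e)-h^*(e)\le\Big[\frac{\|e\|^2}2-h^*(e)\Big]+\Big[\frac{w'^2}4-\frac{e_w^2}2+\nu r^2\big(2+\chi(w'/r)\big)\Big].\tag{13}$$

Here $\theta(s)=1$, so the integral in (11) is largest at $\|e\|=s$. For such $e$, equality holds in (11) because $e\in\partial h(e)$. Thus $\|e\|=s$ maximizes the first bracket.

The second bracket is concave in $e_w$, and its derivative vanishes at $e_w=0$. The point $e=(0,su_1)$ maximizes both brackets and gives equality in (13). It is therefore a maximizer, and there $G_w=-\nu r+\nu r=0$.

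This proves the claim. Since $f^+_{-U}(w,-z)=f^+_U(w,z)$, the vector $(e_w,-e_z)$ is a maximizer for $-U$, with gradient $(0,-G_z)$. Pairing $U$ with $-U$ gives $0\in\partial\Phi^+(x_+)$.

Using the maximizers at $x$ as candidates at $y$, strong convexity of the components gives
$$\Phi^\pm(y)\ge\Phi^\pm(x)+\langle G,y-x\rangle+\tfrac18\|y-x\|^2\qquad\text{for all }G\in\partial\Phi^\pm(x).$$
Consequently $\operatorname{dist}(0,\partial\Phi^\pm(x))\ge\frac14\|x-x_\pm\|$ and $\Phi^\pm(x)-\min\Phi^\pm\ge\frac18\|x-x_\pm\|^2$. So every $x=(w,z)$ with $\pm w\ge0$ satisfies

$$\operatorname{dist}(0,\partial\Phi^\pm(x))\ge\frac{\nu r}2,\qquad\Phi^\pm(x)-\min\Phi^\pm\ge\frac{\nu^2r^2}2.\tag{14}$$

**Step 4: the algorithm cannot learn the sign.** Run the algorithm against a reference oracle that does not depend on the sign.

- In Case I, the $j$-th call to a sample is answered using (10), with only the terms of index $0,\dots,j-1$ kept in (8). As $j\le q$, these terms do not involve $w$. They depend on $U$ only through $u_1,\dots,u_j$. Call $u_j,\dots,u_q$ the *hidden* directions for this call.
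- In Case II, every call is answered using $w^2/4+\|z\|^2/2$. The direction $u_1$ is always hidden.

Consider one call in the reference run. Condition on the algorithm's randomness and on all directions used in earlier answers. The query $(w,z)$ is then fixed, and the hidden directions are still uniform.

If $\|z\|\ge2R$, the reference answer is correct for both $f_U^+$ and $f_U^-$, because $\zeta$ and its gradient vanish. It is also correct for both if $\langle u_i,z\rangle\le r/2$ for every hidden $u_i$. Indeed, each omitted term then has a factor $\Gamma$ that vanishes together with its derivative.

For $\|z\|<2R$, Hoeffding's inequality gives

$$\mathbb P\big(\langle u_i,z\rangle>r/2\big)\le\exp\Big(-\frac{kr^2}{32R^2}\Big).$$

Take $k=\lceil32(R/r)^2\log(6mN)\rceil$. By a union bound, with probability at least $5/6$ every reference answer is correct for both problems. Couple the three runs by using the same samples and the same internal randomness. On this event they have the same output.

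The reference output satisfies one of the inequalities $w\ge0$ and $-w\ge0$ with probability at least $1/2$. For the corresponding problem, the actual output satisfies (14) with probability at least $\frac12-\frac16=\frac13$.

**Step 5: undoing the scaling.** Multiply the losses by $\Lambda$ and return to the original rule. The components are $\mu$-strongly convex and $5\mu$-smooth, with $\mu=\Lambda/4\le L/5$. The variance is at most $4s_0^2=s_1^2\le\sigma^2$. The bounds in Step 2 give an $M$ independent of $N$.

The two lower bounds in (14) become $\varepsilon'=\Lambda\nu r/2$ and $\varepsilon'^2/(2\mu)$, where

$$\varepsilon'=\frac{s_1}4\big(cL\theta(s_0)\big)^q\quad\text{in Case I},\qquad\varepsilon'=\frac{\nu s_1}4\quad\text{in Case II}.$$

Since $\theta(s_0)\ge\theta(s_1)$, inequality (7) gives $\varepsilon'>\varepsilon$ in both cases. ∎

### B.4 Proof of Corollary 4.3

The lower bound follows from Theorem 4.2 by letting $\varepsilon$ increase to $c\,\kappa_q(cL)$.

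For the upper bound, fix $M$. Run $q$-SAM from $x^0=0$ with $\gamma$ a sufficiently small multiple of $T^{-1/2}$, and output a uniformly chosen iterate. By Theorem 3.3 and Jensen's inequality, the expected error is at most $\sqrt{37}\,\kappa_q(4L)+o(1)$, uniformly over $\mathcal P_M$.

For finite $q$, take $T=\lfloor N/q\rfloor$. For $q=\infty$, take $T=\lfloor N/3\rfloor$, and output $0$ if the run would need more than $N$ calls. This event has probability $o(1)$ by the law of large numbers. The error at $0$ is at most $2\sqrt{LM}+b/3$ by Lemma A.2, so the event contributes $o(1)$.

It remains to evaluate (2) at $L'\in\{cL,4L\}$.

*Power rules.* The expression in (2) equals $s$ for $s\le(L'\rho)^{1/\beta}$, and equals $(L'\rho)^qs^{1-q\beta}$ beyond that point. The crossing point is below $\sigma$ by Assumption 3.1. This gives the last two rows of Table 1, and the first row when $\beta=1$.

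*Unified SAM.* Put $\alpha_0=L'\lambda\rho\le\sigma/2$ and $\alpha_1=L'(1-\lambda)\rho\le\frac12$, so that $L'\theta(s)=\alpha_0/s+\alpha_1$. For finite $q$,

$$\max\{\alpha_0,\sigma\alpha_1^q\}\le\kappa_q(L')\le\max\{2\alpha_0,\sigma(2\alpha_1)^q\},$$

with the convention $\infty\cdot0=0$. The lower bound comes from $s=\alpha_0$ and $s\to\sigma$. The upper bound follows by separating $\alpha_1s\le\alpha_0$ from $\alpha_1s>\alpha_0$. Also $\kappa_\infty(L')=\alpha_0/(1-\alpha_1)$. Setting $\lambda=0$ gives the row for USAM.

*General rules.* For $\sigma=\infty$ and finite $q$, the quantity $\kappa_q(L')$ is finite exactly when $s\theta(s)^q$ stays bounded as $s\to\infty$. This condition does not depend on $L'$, and it is equivalent to $\psi(s)=O(s^{1-1/q})$. ∎
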